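# Minimax Quadratic Estimation, One Frequency at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Donoho and Nussbaum (1990) found an asymptotically minimax quadratic estimate of the integrated squared $k$-th derivative of a periodic function. The function lies in a Sobolev ball of order $m$, with $k<m<2k+1/4$, and is sampled on an equispaced grid in Gaussian noise of known variance. We give a short, self-contained proof of their theorem, with the exact constant, for all $m>1/2$ in this range. The lower bound comes from evaluating the bias at zero and at single sinusoids. It needs no prior distribution, minimax theorem, or passage to white noise.

**Key Words and Phrases.** Quadratic Functionals. Ellipsoids. Worst-Case Bias. Aliasing. Optimal Rates of Convergence.

# 1 Introduction

Let a function $f$ be measured with error on a grid,

$$v_u=f(t_u)+z_u,\qquad t_u=-\pi+2\pi u/n,\qquad u=1,\dots,n,$$

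where the $z_u$ are independent $N(0,\sigma^2)$ and $\sigma>0$ is known. The quantity to be estimated is $Q(f)=\int_{-\pi}^{\pi}(f^{(k)})^2$. The function belongs to the class $\mathcal F_m$ of continuous $2\pi$-periodic functions in the Sobolev ball $\int_{-\pi}^{\pi}(f^{(m)})^2\le1$. Fractional $k$ and $m$ are allowed, and are interpreted through (1) below. Write $\mathcal Q_n$ for the class of rules $\hat Q=c+\sum_{u,u'} c_{uu'}v_uv_{u'}$, and put

$$R(\hat Q)=\sup_{\mathcal F_m}E(\hat Q-Q(f))^2,\qquad R_Q^*(n)=\inf_{\hat Q\in\mathcal Q_n}R(\hat Q).$$

Rates of convergence for problems of this kind were studied by Fan (1991). For adaptive and nonquadratic procedures, see Efromovich and Low (1996) and Cai and Low (2005, 2006). The exact asymptotics of $R_Q^*(n)$ are due to Donoho and Nussbaum (1990), who reduced the problem to the theory of affine estimation of linear functionals in Donoho (1994). Our purpose is to prove their result directly.

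**Theorem 1** *Let $0<k<m$, $m>1/2$, and $r=\frac{4m-4k}{4m+1}<1/2$. Define*

$$\beta=(2\pi)^r2^{3r/2}r^{r/2}[2k+2m+1]^{-r/2}(\sigma/\sqrt n)^{2r},$$

$$w_j=n^{-1}\sum_{u=1}^n v_u\exp\{2\pi\sqrt{-1}\,(u-1)j/n\},\qquad W_j=4\pi(|w_j|^2-\sigma^2/n),$$

$$Q_0=\beta/2+\sum_{j\ge1}j^{2k}(1-\beta j^{2m-2k})_+W_j .$$

*Then, as $n\to\infty$,*

$$R(Q_0)\sim R_Q^*(n)\sim\frac{\beta^2}{4(1-r)}=A(k,m)\,\sigma^{4r}n^{-2r},$$

*where $A(k,m)=(2\pi)^{2r}2^{3r-2}(1-r)^{-1}r^r[2k+2m+1]^{-r}$.*

The statement differs from the original in two respects. First, Donoho and Nussbaum assume $4m^2>1+m$, which implies our condition $m>1/2$. For integer orders, both versions cover exactly $k<m\le2k$. Second, their report prints $j-1$ for $j$ in the exponent defining $w_j$. Its Section 5 shows that frequency $j$ is intended. With the printed index, the squared sample mean would enter $Q_0$, and constant functions would make the maximum risk infinite.

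The idea of the proof is this. If a quadratic rule has bias at most $b/2$ throughout $\mathcal F_m$, then its weight on frequency $j$ must be at least $j^{2k}-bj^{2m}$. These weights force a minimum variance at every $f$. What remains is to minimize over the single number $b$, and the minimizer is asymptotically $\beta$.

Section 2 sets up notation, and Sections 3 and 4 prove the two halves of Theorem 1. Section 5 adds the companion fact that no measurable estimate has a better rate. Section 6 compares the argument with earlier work. Two routine lemmas are proved in the appendix.

# 2 Quadratic Rules in Fourier Coordinates

For $j\ge1$, let $\varphi_{2j-1}(t)=\pi^{-1/2}\sin jt$ and $\varphi_{2j}(t)=\pi^{-1/2}\cos jt$. We say that the indices $2j-1$ and $2j$ have *frequency* $j$. For an index $i$ of frequency $j$, put $q_i=j^{2k}$ and $\rho_i=j^{2m}$. With $\theta_i=\int_{-\pi}^{\pi} f\varphi_i$, Parseval's identity gives

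$$Q(f)=\sum_i q_i\theta_i^2,\qquad \mathcal F_m=\Big\{f:\ \sum_i\rho_i\theta_i^2\le1\Big\}.\tag{1}$$

Let $1,\dots,\nu$ be the indices of frequency less than $n/2$. The vectors $e_i=\sqrt{2\pi/n}\,(\varphi_i(t_u))_{u=1}^n$, $i\le\nu$, are orthonormal in $\mathbb R^n$. Complete them to an orthonormal basis, and set

$$y_i=\sqrt{2\pi/n}\,\langle e_i,\mathbf v\rangle,\qquad \mu_i=Ey_i,\qquad \epsilon^2=2\pi\sigma^2/n .$$

Then $\mathbf y\sim N(\mu,\epsilon^2I_n)$. If $f=\varphi_i$ with $i\le\nu$, then $\mu$ is the $i$-th unit vector. Also, $W_j=y_{2j-1}^2+y_{2j}^2-2\epsilon^2$ for $0<j<n/2$.

Every rule in $\mathcal Q_n$ can be written as $\hat Q=c+\mathbf y^TG\mathbf y$, with $G=(g_{il})$ symmetric. Its first two moments are

$$E\hat Q=c+\epsilon^2\operatorname{tr}G+\mu^TG\mu,\qquad 
\operatorname{Var}\hat Q=2\epsilon^4\sum_{i,l}g_{il}^2+4\epsilon^2\|G\mu\|^2.\tag{2}$$

Indeed, a rotation reduces these formulas to diagonal $G$, where they follow from $Ey_i^2=\epsilon^2+\mu_i^2$ and $\operatorname{Var}y_i^2=2\epsilon^4+4\epsilon^2\mu_i^2$.

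Both halves of the proof lead to the same function of $b>0$:

$$H(b)=b^2/4+V(b),\qquad V(b)=2\epsilon^4\sum_{i\ge1}(q_i-b\rho_i)_+^2 .$$

**Lemma 1** *Under the assumptions of Theorem 1, as $n\to\infty$,*

$$\inf_{b>0}H(b)\sim H(\beta)\sim\frac{\beta^2}{4(1-r)}.$$

Finally, let $N=\beta^{-1/(2m-2k)}$ be the frequency at which the weights of $Q_0$ reach zero. Since $\beta\asymp n^{-r}$, we have $N\asymp n^{2/(4m+1)}$. Our assumptions therefore give

$$N=o(n),\qquad N^m=o(\sqrt n),\qquad n^{-1/2}=o(\beta).\tag{3}$$

# 3 The Lower Bound

Take any rule $\hat Q=c+\mathbf y^TG\mathbf y$ with finite maximum risk, and let $B$ be the supremum of its absolute bias over $\mathcal F_m$. Put

$$b=\max(2B,b_0),\qquad b_0=(n/2)^{2k-2m}.$$

For $i\le\nu$, both $f=0$ and $f=\rho_i^{-1/2}\varphi_i$ belong to $\mathcal F_m$. By (2), the biases at these two functions differ by $(g_{ii}-q_i)/\rho_i$. This difference is at most $2B\le b$ in absolute value, so

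$$g_{ii}\ge q_i-b\rho_i,\qquad i\le\nu.\tag{4}$$

For $i>\nu$ we have $q_i/\rho_i\le b_0\le b$, so these indices contribute nothing to $V(b)$. Hence (2) and (4) show that, *at every* $f$,

$$\operatorname{Var}\hat Q\ \ge\ 2\epsilon^4\sum_{i\le\nu}g_{ii}^2\ \ge\ V(b).$$

Add the squared bias and take the supremum over $f$. Since $4B^2\ge b^2-b_0^2$, we get

$$R(\hat Q)\ge B^2+V(b)\ge H(b)-b_0^2/4 .$$

Now $b_0/\beta=(2N/n)^{2m-2k}\to0$ by (3), and therefore

$$R_Q^*(n)\ge\inf_{b>0}H(b)-o(\beta^2).\tag{5}$$

# 4 The Upper Bound

Let $\hat q_i=(q_i-\beta\rho_i)_+$. These weights vanish at frequencies $j\ge N$, and $N<n/2$ for large $n$. For such $n$,

$$Q_0=\beta/2+\sum_{i\le\nu}\hat q_i(y_i^2-\epsilon^2).$$

Sampling enters only through the errors $\delta_i=\mu_i-\theta_i$, $i\le\nu$.

**Lemma 2** *If $m>1/2$, then $\|\delta\|=O(n^{-m})$ uniformly over $\mathcal F_m$.*

Write $\hat q\theta$ and $\hat q\delta$ for the vectors $(\hat q_i\theta_i)_{i\le\nu}$ and $(\hat q_i\delta_i)_{i\le\nu}$. By (1) and (2),

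$$EQ_0-Q(f)=\Big[\frac\beta2-\sum_{i\ge1}\min(q_i,\beta\rho_i)\,\theta_i^2\Big]+\langle2\hat q\theta+\hat q\delta,\ \delta\rangle,\tag{6}$$

$$\operatorname{Var}Q_0=V(\beta)+4\epsilon^2\|\hat q\theta+\hat q\delta\|^2.\tag{7}$$

The sum in (6) lies between $0$ and $\beta$, so the bracket is at most $\beta/2$ in absolute value.

One estimate disposes of the last terms in both (6) and (7). Put

$$M=1+N^{2k-m}=1+\beta N^m.$$

By (3), $M=o(\beta\sqrt n)$. For $1\le j\le N$ we have $j^{2k}\le Mj^m$, so every weight satisfies $\hat q_i\le M\sqrt{\rho_i}$ and $\hat q_i\le MN^m$. Thus, uniformly over $\mathcal F_m$,

$$\|\hat q\theta\|\le M,\qquad \|\hat q\delta\|\le MN^m\|\delta\|=o(M).$$

The last term of (6) is then $O(Mn^{-m})=o(\beta)$, because $m>1/2$. The last term of (7) is $O(M^2/n)=o(\beta^2)$. We conclude that

$$R(Q_0)\le H(\beta)+o(\beta^2).\tag{8}$$

Since $Q_0\in\mathcal Q_n$, we have $R_Q^*(n)\le R(Q_0)$. Theorem 1 now follows from (5), (8) and Lemma 1. ∎

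# 5 Rate Optimality

Donoho and Nussbaum also show that the rate in Theorem 1 cannot be improved by leaving $\mathcal Q_n$. For completeness we give a proof. The method is standard: the random-sign hypercube appears in Fan (1991) and in Ingster's work on testing (see Ingster and Suslina, 2003), and the last step follows Brown and Low (1996).

**Theorem 2** *Under the assumptions of Theorem 1, there is a constant $C=C(k,m,\sigma)>0$ such that, for all large $n$, every measurable estimate $T$ satisfies $R(T)\ge Cn^{-2r}$.*

Let $J=\lfloor N\rfloor$ and $\tau^2=J^{-2m-1}/2$, with $n$ so large that $1\le J<n/2$. Each function $f=\tau\sum_{i\le2J}\pm\varphi_i$ belongs to $\mathcal F_m$. All of them give $Q(f)$ the same value,

$$\Delta=2\tau^2\sum_{j\le J}j^{2k}\ \ge\ \frac{J^{2k-2m}}{2k+1}\ \ge\ \frac{\beta}{2k+1}.$$

Let $P_0$ be the law of $\mathbf y$ when $f=0$, and let $P_1$ be its law when the signs are independent and fair. The likelihood ratio is

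$$\Lambda=\frac{dP_1}{dP_0}=\prod_{i\le2J}e^{-\tau^2/(2\epsilon^2)}\cosh(\tau y_i/\epsilon^2).$$

Using the Gaussian moment generating function and $\cosh x\le e^{x^2/2}$, we find

$$E_0\Lambda^2=\cosh^{2J}(\tau^2/\epsilon^2)\le\exp(J\tau^4/\epsilon^4)=O(1),$$

since $J\tau^4/\epsilon^4\asymp n^2N^{-4m-1}\asymp1$. Both $E_0T^2$ and $E_1(T-\Delta)^2$ are at most $R(T)$, which we may assume finite. By the Cauchy–Schwarz inequality,

$$\Delta=E_1(\Delta-T)+E_0(T\Lambda)\le\sqrt{R(T)}\,\Big(1+\sqrt{E_0\Lambda^2}\Big).$$

As $\beta\asymp n^{-r}$, the theorem follows. ∎

# 6 Comparison: Earlier Arguments

The original proof of Theorem 1 first reduces to diagonal rules by a lemma of Fan, and then to shrinkage rules. It replaces the risk by a pseudo-risk, identifies this with the risk in a linear problem, and applies the modulus of continuity theory of Donoho (1994). After solving an extremal problem, it returns to sampled data through a coupling with white noise and a hardest rectangular subproblem.

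None of these steps is needed here. Inequality (4) holds for an arbitrary quadratic form in the sampled data, and it produces the optimal weights directly. The longer route does yield a theory for general orthosymmetric, convex, quadratically convex sets, which we do not reprove. Our argument uses the shape of the ellipsoid.

Several ingredients have precedents.

- The device of fixing the worst-case bias over an ellipsoid, and then constraining the weights one at a time, is borrowed from linear minimax estimation of the whole function. Compare Pinsker (1980) and Speckman (1985).
- The result closest to Section 3 is Theorem 1 of Cai and Low (2005). For the functional $\sum\theta_i^2$, they show that a diagonal quadratic rule has the same maximum risk over an orthosymmetric set as over its quadratic convex hull. This suggests that the axes of an ellipsoid should suffice. They use the result to obtain rates, and rely on earlier work for the risk over the hull.
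- Butucea and Méziani (2009) give a direct upper bound for weights of Pinsker type in a related sequence model, without a matching lower bound. Apart from the treatment of sampling, Section 4 is a calculation of the same kind.
- Lemma 2 is the usual aliasing estimate. Donoho and Nussbaum bound each $\delta_i$ separately. Bounding the sum of squares lets us work under $m>1/2$ alone.

What we add is the direct lower bound of Section 3, and the resulting proof carried out entirely in the sampling model.

# 7 Appendix: Proofs

## 7.1 Proof of Lemma 1

Write $V(b)=4\epsilon^4S(b)$, where $S(b)=\sum_{j\ge1}(j^{2k}-bj^{2m})_+^2$ does not depend on $n$. Put $L=b^{-1/(2m-2k)}$. As $b\to0$, convergence of Riemann sums gives

$$S(b)=L^{4k}\sum_{j\le L}\big((j/L)^{2k}-(j/L)^{2m}\big)^2\sim L^{4k+1}\int_0^1(x^{2k}-x^{2m})^2dx .$$

Since $1-r=(4k+1)/(4m+1)$, we have $L^{4k+1}=b^{2-2/r}$, and the integral equals

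$$\frac1{4k+1}-\frac2{2k+2m+1}+\frac1{4m+1}=\frac{r^2}{2(1-r)(2k+2m+1)} .$$

The definition of $\beta$ says that $\beta^{2/r}=8r\epsilon^4/(2k+2m+1)$. As $\beta\to0$, it follows that, uniformly in $0<s\le2$,

$$H(s\beta)=(1+o(1))\,\frac{\beta^2}{4(1-r)}\,\big[(1-r)s^2+rs^{2-2/r}\big].$$

By the weighted arithmetic–geometric mean inequality, the bracket is at least $s^{2(1-r)}s^{2r-2}=1$, with equality at $s=1$. For $s>2$ we simply have $H(s\beta)>\beta^2>\beta^2/(4(1-r))$. The lemma follows. ∎

## 7.2 Proof of Lemma 2

Let $a_l=(2\pi)^{-1}\int_{-\pi}^{\pi} f(t)e^{-\sqrt{-1}\,lt}dt$ for $l\in\mathbb Z$. Then $\theta_{2j}-\sqrt{-1}\,\theta_{2j-1}=2\sqrt\pi\,a_j$, and so $\sum_l|l|^{2m}|a_l|^2\le1/(2\pi)$. Because $m>1/2$, the Fourier series converges absolutely to $f$. Substituting it into the definition of $\mu$ gives, for $0<j<n/2$,

$$\mu_{2j}-\sqrt{-1}\,\mu_{2j-1}=\frac{2\sqrt\pi}{n}\sum_{u=1}^nf(t_u)e^{-\sqrt{-1}\,jt_u}=2\sqrt\pi\sum_{p\in\mathbb Z}(-1)^{pn}a_{j+pn}.$$

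The term $p=0$ corresponds to $\theta$. For $p\ne0$ we have $|j+pn|\ge|p|n/2$, so by the Cauchy–Schwarz inequality

$$\delta_{2j-1}^2+\delta_{2j}^2\le4\pi\Big(\sum_{p\ne0}(|p|n/2)^{-2m}\Big)\Big(\sum_{p\ne0}|j+pn|^{2m}|a_{j+pn}|^2\Big).$$

Now sum over $0<j<n/2$. No integer $j+pn$ occurs twice, and hence

$$\|\delta\|^2\le2^{2m+2}\,n^{-2m}\sum_{p\ge1}p^{-2m}.\qquad∎$$

## References

[1] Brown, L. D. and Low, M. G. (1996) A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524–2535.

[2] Butucea, C. and Méziani, K. (2009) Quadratic functional estimation in inverse problems. arXiv:0902.2309.

[3] Cai, T. T. and Low, M. G. (2005) Nonquadratic estimators of a quadratic functional. *Ann. Statist.* **33**, 2930–2956.

[4] Cai, T. T. and Low, M. G. (2006) Optimal adaptive estimation of a quadratic functional. *Ann. Statist.* **34**, 2298–2325.

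[5] Donoho, D. L. (1994) Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–270. (Technical Report 214, Department of Statistics, U. C. Berkeley, 1989.)

[6] Donoho, D. L. and Nussbaum, M. (1990) Minimax quadratic estimation of a quadratic functional. Technical Report 236, Department of Statistics, U. C. Berkeley. Also *J. Complexity* **6**, 290–323.

[7] Efromovich, S. and Low, M. (1996) On optimal adaptive estimation of a quadratic functional. *Ann. Statist.* **24**, 1106–1125.

[8] Fan, J. (1991) On the estimation of quadratic functionals. *Ann. Statist.* **19**, 1273–1294.

[9] Ingster, Yu. I. and Suslina, I. A. (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Lecture Notes in Statistics 169, Springer.

[10] Pinsker, M. S. (1980) Optimal filtering of square integrable signals in Gaussian white noise. *Problems of Information Transmission* **16**, 120–133.

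[11] Speckman, P. (1985) Spline smoothing and optimal rates of convergence in nonparametric regression models. *Ann. Statist.* **13**, 970–983.
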